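# A short proof of the optimality of the Kalman-Lévy gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman-Lévy filter of Sornette and Ide combines a forecast and an observation whose errors are finite linear combinations of independent symmetric noises with a common tail exponent $\mu$. Its gain solves a nonlinear matrix equation. The main result behind the filter is that, for $\mu>1$ and non-degenerate noises, this equation has exactly one solution, which minimizes the trace of the tail-covariance of the analysis error. We prove this in two short steps. A minimizer exists by compactness and solves the equation. Subtracting the equations for two solutions then gives a vanishing sum of non-negative terms, which settles uniqueness and global optimality together. No Hessian, continuation in $\mu$, or theorem on convexity or best approximation is used. The proof allows rectangular noise matrices and gives the exact rank condition for uniqueness.

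## 1. Introduction and Motivation

The Kalman filter chooses its gain by minimizing a variance. For noises with power law tails of exponent $\mu$, the variance may be infinite, and Sornette and Ide [1] proposed to minimize the amplitude of the error tails instead. This amplitude is the trace of their "tail-covariance" matrix, and setting its derivative to zero gives a nonlinear equation for the gain. Two facts are needed for this equation to define an optimal update:

- it has one and only one solution;
- this solution is the global minimum of the trace.

These two facts, for $\mu>1$, form the main theorem of [1] (Sections III.B and IV.B and Appendix B of that paper). The argument given there computes the Hessian in the gain and the mixed derivative in the gain and in $\mu$. It compares their singularities, continues the solution from $\mu=2$ by the implicit function theorem, and excludes bifurcations. The singularities are a real obstacle: even for independent noises, the Hessian at the optimum need not exist (Section 3.3).

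Related problems have been treated before and since. Stuck [2] studied minimum dispersion filtering of scalar stable processes. Chouity, Hannoun, Fahs and Abou-Faycal [3] recently derived the optimal scalar weight by a case analysis of first and second derivatives. In several variables, the closest work views linear estimation as best approximation in $L^\mu$. See Cambanis and Miller [4], Cline and Brockwell [5], and Karcher, Shmileva and Spodarev [6], who prove existence and uniqueness for predictors of stable fields with $1<\mu\le2$. Applied to the gain, this viewpoint yields the shortest previous argument known to us. It shows that

1. a minimizer exists;
2. every minimizer solves the equation;
3. the objective is strictly convex, so that the minimizer is unique;
4. every solution of the equation is a minimizer, by the tangent inequality for convex functions or by Hölder's inequality.

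We keep the first two steps and replace the last two by a single identity, Eq. (18). It shows that any two solutions of the equation produce the same analysis error. One solution is already known to be a minimizer, so all of them are. The only property needed is that $\operatorname{sign}(t)|t|^{\mu-1}$ increases with $t$.

The device of subtracting two equations and pairing the result with the difference of their solutions is classical. It is the usual uniqueness argument for nonlinear networks and monotone operators [7, 8], and our contribution is its application to the gain equation. Compared with [1], it removes the whole second-order and continuation analysis. Compared with the convexity argument, the saving is smaller. Both rest on the same property of the power function, but we use that property directly, without first deriving convexity and its two consequences.

We proceed from the univariate estimator (Section 2) to the multivariate estimator and the theorem (Section 3), and then to the sequential filter (Section 4). Appendix A proves the one probabilistic fact required. Appendix B contains the proof of the theorem and replaces Appendix B of [1].

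## 2. Univariate estimator

### 2.1 Formulation of the problem

Fix $\mu>0$. The *scale factor* of a real random variable $\omega$ is the limit

$$
C=\lim_{t\to\infty}\frac{\mu}{2}\,t^{\mu}\,\mathbb P(|\omega|>t),
$$

when it exists. With this normalization, a density asymptotic to $C/|\omega|^{1+\mu}$ has scale factor $C$, as in [1]. A *$\mu$-variable* is a symmetric random variable with $0<C<\infty$. Examples are the symmetric Lévy laws with $\mu<2$ and the Student laws.

We write $t^{[\beta]}=\operatorname{sign}(t)|t|^\beta$, and apply this operation to matrices entry by entry. For $\beta>0$ it is multiplicative and strictly increasing, with inverse $t^{[1/\beta]}$. For $\mu>1$, the derivative of $|t|^\mu$ is $\mu\,t^{[\mu-1]}$ at every real $t$, including $0$.

Let a forecast $x^f$ and an observation $x^o$ of $x$ have errors that are independent $\mu$-variables with scale factors $C^f$ and $C^o$. By Appendix A, the error of the estimate $x^f+K(x^o-x^f)$ has scale factor

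$$
\hat C(K)=|1-K|^\mu C^f+|K|^\mu C^o. \tag{1}
$$

We minimize (1) over all real $K$.

### 2.2 Solution

**Case $\mu>1$.** Put $\nu=1/(\mu-1)$. Since $\hat C$ is continuous and tends to infinity with $|K|$, it has a minimum. At this minimum,

$$
C^f(1-K)^{[\mu-1]}=C^oK^{[\mu-1]}. \tag{2}
$$

Taking the signed power $\nu$ turns (2) into the linear equation $(C^f)^\nu(1-K)=(C^o)^\nu K$. The minimizer is therefore unique:

$$
K^L=\frac1{1+(C^o/C^f)^\nu}. \tag{3}
$$

If $c$ is the common value of the two sides of (2), the minimum of (1) is $C^a=(1-K^L)c+K^Lc=c$. Hence $1-K^L=(C^a/C^f)^\nu$ and $K^L=(C^a/C^o)^\nu$. Adding these gives

$$
(C^a)^{-\nu}=(C^f)^{-\nu}+(C^o)^{-\nu}. \tag{4}
$$

Equations (3) and (4) are equivalent to Eqs. (12)–(14) of [1].

**Case $0<\mu\le1$.** Here $|1-K|^\mu+|K|^\mu\ge(|1-K|+|K|)^\mu\ge1$. If $C^f\le C^o$, it follows that

$$
\hat C(K)\ge C^f+(C^o-C^f)|K|^\mu .
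$$

Thus $K=0$ is optimal, and it is the only optimum if $C^f<C^o$. By symmetry, $K=1$ is optimal if $C^o\le C^f$. This is the rule of [1] that only the better sample is kept.

## 3. Multivariate estimator

### 3.1 Definition of the model

We include the observation operator from the start, so that one argument serves for both the estimator and the filter. A state $x\in\mathbb R^N$ has a forecast $x^f\in\mathbb R^N$ and an observation $y^o\in\mathbb R^L$, with

$$
x^f=x+G^f\omega^f,\qquad y^o=Hx+G^\epsilon\omega^\epsilon. \tag{5}
$$

The components of $\omega^f$ and $\omega^\epsilon$ are finitely many mutually independent $\mu$-variables. Their scale factors form the positive diagonal matrices $C^f$ and $C^\epsilon$. The matrices $H$, $G^f$ and $G^\epsilon$ are arbitrary real matrices of compatible sizes.

For a gain $K\in\mathbb R^{N\times L}$, the analysis is $x^a=x^f+K(y^o-Hx^f)$. Stack $\omega^f$ and $\omega^\epsilon$ into one vector $\omega$, and define the block matrices

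$$
A=\begin{pmatrix}G^f&0\end{pmatrix},\qquad
D=\begin{pmatrix}HG^f&-G^\epsilon\end{pmatrix},\qquad
C=\operatorname{diag}(C^f,C^\epsilon).
$$

The analysis error is then

$$
x^a-x=G\omega,\qquad G=A-KD. \tag{6}
$$

Its tail-covariance, as defined in [1], is $B^a=G^{[\mu/2]}\,C\,(G^{[\mu/2]})^T$. The matrices $B^f$ and $B^\epsilon$ are defined in the same way from $(G^f,C^f)$ and $(G^\epsilon,C^\epsilon)$. Writing $C_p$ for the diagonal entries of $C$, the quantity to minimize is

$$
\operatorname{trace}B^a=\sum_{i,p}C_p\,|G_{ip}|^\mu. \tag{7}
$$

By Appendix A, $B^a_{ii}$ is the scale factor of the $i$-th component of the error. For $\mu\ge1$, the trace (7) is the scale factor of the $\ell^\mu$ norm of the error.

### 3.2 Solution

For $\mu>1$, the function (7) is differentiable at every $K$, and

$$
\frac{\partial}{\partial K_{ij}}\operatorname{trace}B^a=-\mu\sum_pG_{ip}^{[\mu-1]}C_pD_{jp}.
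$$

These derivatives vanish exactly when

$$
(A-KD)^{[\mu-1]}\,C\,D^T=0. \tag{8}
$$

In the original matrices, (8) reads

$$
\big(G^f-KHG^f\big)^{[\mu-1]}C^f(HG^f)^T=(KG^\epsilon)^{[\mu-1]}C^\epsilon(G^\epsilon)^T. \tag{9}
$$

This is the gain equation of [1, Section IV.B]. For $H=I$ it is Eq. (44) of that paper.

> **Theorem.** Let $\mu>1$ in the model (5).
>
> (a) Equation (9) has a solution, and its solutions are exactly the global minimizers of $\operatorname{trace}B^a$. They all give the same analysis error, and they minimize each $B^a_{ii}$ separately.
>
> (b) The solution $K^L$ is unique if and only if $\operatorname{rank}D=L$. In particular, it is unique whenever $G^\epsilon$ is invertible.

The proof is in Appendix B. The rank condition is already implicit in [1]: the Hessian there has the form $D\Omega D^T$ with $\Omega$ diagonal, and cannot be positive definite unless $\operatorname{rank}D=L$.

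### 3.3 Special cases

**Case $\mu=2$.** Equation (9) becomes $(I-KH)B^fH^T=KB^\epsilon$. If $\operatorname{rank}D=L$, then $HB^fH^T+B^\epsilon=DCD^T$ is invertible. Also, (8) gives $GCG^T=GCA^T$. Hence

$$
K^L=B^fH^T(HB^fH^T+B^\epsilon)^{-1},\qquad B^a=(I-K^LH)B^f. \tag{10}
$$

These are Kalman's formulas. The theorem uses nothing about the $C_p$ except their positivity, so it also covers Gaussian noises when the $C_p$ are taken to be the variances.

**Independent noise.** Let $\mu>1$ and $H=G^f=G^\epsilon=I$. The diagonal matrix with entries

$$
K_{ii}=\frac1{1+(C^\epsilon_i/C^f_i)^\nu}
$$

solves (9), by (2). By the theorem, it is the unique optimum among all matrices, diagonal or not.

This case shows why it pays to avoid second derivatives. For $i\ne j$, the entry $K_{ij}$ enters (7) through $(C^f_j+C^\epsilon_j)|K_{ij}|^\mu$, and its optimal value is $0$. For $N\ge2$, the Hessian at the optimum therefore does not exist if $1<\mu<2$, and is singular if $\mu>2$.

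## 4. The Kalman-Lévy filter

### 4.1 Problem

The true state and the observations obey

$$
x^t_k=M_kx^t_{k-1}+G^\eta_{k-1}\omega^\eta_{k-1},\qquad
y^o_k=H_kx^t_k+G^\epsilon_k\omega^\epsilon_k, \tag{11}
$$

and the initial error is $x^a_0-x^t_0=G^a_0\omega^a_0$. The components of $\omega^a_0$ and of all the $\omega^\eta_k$ and $\omega^\epsilon_k$ are mutually independent $\mu$-variables with $\mu>1$. We assume that each $G^\epsilon_k$ has full row rank.

As in [1], the task in cycle $k$ is to choose the gain that minimizes $\operatorname{trace}B^a_k$, with the earlier gains held fixed.

### 4.2 Solution

Suppose that $x^a_{k-1}-x^t_{k-1}=G^a_{k-1}\omega^a_{k-1}$, where $\omega^a_{k-1}$ lists the noises that have entered so far and $C^a_{k-1}$ holds their scale factors.

**Step 1. Forecast.** Set $x^f_k=M_kx^a_{k-1}$. Its error has the form required in (5), with

$$
G^f_k=\begin{pmatrix}M_kG^a_{k-1}&-G^\eta_{k-1}\end{pmatrix},\qquad
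C^f_k=\operatorname{diag}(C^a_{k-1},C^\eta_{k-1}). \tag{12}
$$

Multiplying the blocks gives the forecast equation of [1]:

$$
B^f_k=(M_kG^a_{k-1})^{[\mu/2]}\,C^a_{k-1}\,\big((M_kG^a_{k-1})^{[\mu/2]}\big)^T+B^\eta_{k-1}. \tag{13}
$$

**Step 2. Analysis.** The new noise $\omega^\epsilon_k$ is independent of the earlier ones, and $D$ has full row rank because $G^\epsilon_k$ does. By the theorem, (9) has a unique solution $K^L_k$, and it is the optimal gain. The error of $x^a_k=x^f_k+K^L_k(y^o_k-H_kx^f_k)$ is described by

$$
G^a_k=\begin{pmatrix}(I-K^L_kH_k)G^f_k&K^L_kG^\epsilon_k\end{pmatrix},\qquad
C^a_k=\operatorname{diag}(C^f_k,C^\epsilon_k). \tag{14}
$$

This restores the induction hypothesis, so the filter is well defined and its gain is optimal in every cycle.

The matrices in (12) and (14) gain columns at each cycle. In [1] they are instead replaced by square matrices obtained by diagonalizing the tail-covariance. The theorem applies to those matrices too, since it allows any $G^f$. The resulting gain is optimal for the substituted error model. It need not be optimal for the actual error, because for $\mu\neq2$ the tail-covariance does not in general determine the gain.

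For example, take $H=(1\ \ 1)$, $G^\epsilon=1$ and $C^\epsilon=2$. The two models

$$
G^f=I,\quad C^f=2I\qquad\text{and}\qquad
G^f=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad C^f=I
$$

both have $B^f=2I$. For either entry $\kappa$ of the gain, (9) reduces to $1-\kappa=2^\nu\kappa$ in the first model and to $1-2\kappa=\kappa$ in the second. The solutions $1/(1+2^\nu)$ and $1/3$ agree only when $\mu=2$.

### 4.3 Univariate Kalman-Lévy filter

Let $N=L=1$, $H_k\ne0$ and $B^\eta_k>0$. Then $y^o_k/H_k$ is a sample of the state whose error has scale factor $R_k=B^\epsilon_k/|H_k|^\mu>0$. Equations (13), (3) and (4) give the closed recursion

$$
B^f_k=|M_k|^\mu B^a_{k-1}+B^\eta_{k-1},\qquad
K^L_k=\frac{H_k^{-1}}{1+(R_k/B^f_k)^\nu},\qquad
(B^a_k)^{-\nu}=(B^f_k)^{-\nu}+R_k^{-\nu}. \tag{15}
$$

The convergence to a steady state reported in [1] follows from this form. If $M$, $R$ and $B^\eta$ are constant, then

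$$
0\le\frac{d\ln B^a_k}{d\ln B^a_{k-1}}
=\frac1{1+(B^f_k/R)^\nu}\cdot\frac{|M|^\mu B^a_{k-1}}{B^f_k}
\le\frac1{1+(B^\eta/R)^\nu}<1. \tag{16}
$$

The map $\ln B^a_{k-1}\mapsto\ln B^a_k$ is thus a contraction of the real line. For every $M$, the recursion has a unique positive fixed point, which attracts every positive initial value.

## 5. Conclusion

For $\mu>1$, the Kalman-Lévy equation has a solution because the trace has a minimum. All its solutions give the same error because the signed power is increasing. These two observations prove that the gain is optimal in each cycle and in any dimension, and that it is unique exactly when $D$ has full row rank. The univariate formulas and Kalman's formulas are the cases in which the equation becomes linear.

## Appendix A. Tails of linear combinations

Let $\mu>0$, and let $\omega_1,\dots,\omega_n$ be independent $\mu$-variables with scale factors $C_p$. Let $g_1,\dots,g_n$ be vectors in $\mathbb R^N$, equipped with any norm. We show that

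$$
S=\Big\|\sum_pg_p\omega_p\Big\|\quad\text{has scale factor}\quad\sum_pC_p\|g_p\|^\mu. \tag{17}
$$

This is the classical principle that a large sum comes from one large term [9, Section VIII.8]. We include the proof for completeness.

Let $X$ and $Y$ be the largest and second largest of the variables $X_p=\|g_p\|\,|\omega_p|$, with $Y=0$ if $n=1$. By independence, as $t\to\infty$,

$$
\mathbb P(X>t)=1-\prod_p\big(1-\mathbb P(X_p>t)\big)=\sum_p\mathbb P(X_p>t)+O(t^{-2\mu}),
$$

$$
\mathbb P(Y>t)\le\sum_{p<q}\mathbb P(X_p>t)\,\mathbb P(X_q>t)=O(t^{-2\mu}).
$$

So $X$ has the scale factor stated in (17). The triangle inequality gives $|S-X|\le nY$, and hence, for $s>0$,

$$
\mathbb P(X>t+ns)-\mathbb P(Y>s)\le\mathbb P(S>t)\le\mathbb P(X>t-ns)+\mathbb P(Y>s).
$$

Take $s=t^{2/3}$. Then $s=o(t)$ and $\mathbb P(Y>s)=o(t^{-\mu})$, so $S$ and $X$ have the same scale factor. ∎

For scalars $g_p$, (17) gives (1) and the interpretation of $B^a_{ii}$. For the columns of $G$ and the $\ell^\mu$ norm, with $\mu\ge1$, it gives the interpretation of (7).

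## Appendix B. Proof of the theorem

**Existence.** As $K$ varies, the matrices $G=A-KD$ fill an affine subspace of a finite-dimensional space, hence a closed set. The function $\sum_{i,p}C_p|G_{ip}|^\mu$ is continuous and tends to infinity with $\|G\|$, so it attains its minimum on this set, say at $A-K^LD$. The derivatives of (7) vanish at $K^L$, as they do at any minimizer. Thus every minimizer solves (8).

**Uniqueness and optimality.** Let $K$ and $K'$ both solve (8), and put $G=A-KD$ and $G'=A-K'D$. Subtracting the two equations gives

$$
\big(G^{[\mu-1]}-G'^{[\mu-1]}\big)\,C\,D^T=0 .
$$

Multiply on the right by $(K'-K)^T$ and take the trace. Since $(K'-K)D=G-G'$, the result is

$$
\sum_{i,p}C_p\,\Big(G_{ip}^{[\mu-1]}-(G'_{ip})^{[\mu-1]}\Big)\,\big(G_{ip}-G'_{ip}\big)=0. \tag{18}
$$

The function $t^{[\mu-1]}$ is strictly increasing, so each term is positive when $G_{ip}\ne G'_{ip}$ and zero otherwise. Therefore $G=G'$.

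Taking $K'=K^L$ shows that every solution gives the same error as $K^L$, and is therefore a global minimizer. Since $B^a_{ii}$ depends only on row $i$ of $K$, a minimizer of $\sum_iB^a_{ii}$ minimizes each term. This proves (a).

The solutions are thus exactly the matrices $K$ with $(K-K^L)D=0$. This forces $K=K^L$ if and only if the $L$ rows of $D$ are linearly independent, which proves (b). ∎
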